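# Inverse transitions in the three state random energy model with a transverse field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sumedha and Marsili asked what could turn the crossover of their three state random energy model into a true inverse transition. We prove that bounded i.i.d. magnetic and crystal fields alone cannot do so, and that a transverse field $\Gamma$ can. For a uniform crystal field $\Delta$ and no magnetic field, an inverse transition occurs if and only if $\Delta>0$ and $\Gamma_*(\Delta)<\Gamma<1/\sqrt2$. This window is never empty for $\Delta>0$, and $\Gamma_*\sim e^{-\Delta^2/2}$ at large $\Delta$. The transition is of first order. Just below it the spins precess freely and the dynamical Edwards–Anderson parameter vanishes. At every finite temperature above it they are arrested for exponentially long times. For each $0<\Gamma<1/\sqrt2$ and each $n$, we also construct an $n$-valued random crystal field with at least $n$ inverse transitions. The zero entropy glass itself is never reached by heating.

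## I. Introduction

Derrida's random energy model (REM) [1] gives independent energies to the configurations of $N$ Ising spins and has a glass transition at which the entropy vanishes. Sumedha and Marsili [2] introduced a spin-1 version, the crystal field REM (CREM), in which the variance of an energy is proportional to the number of nonzero spins. For a positive crystal field they found that the density of these spins is not monotonic in temperature, and that the magnetisation can rise on heating. This rise is a smooth crossover. They asked for conditions under which the model has a true inverse transition, and they proposed random fields and a quantum version as further subjects.

Inverse freezing is known from replica calculations for the Ghatak–Sherrington model and its relatives [3–5]. Glassy order or localisation that appears only at high energy has been found numerically in some quantum chains [6,7].

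The free energy of the Ising REM in a transverse field was predicted by Goldschmidt [8] and proved by Manai and Warzel [9], who later included random fields [10]. In Goldschmidt's phase diagram, heating never leads out of the quantum paramagnet. Slow unitary dynamics in that model has been studied by numerical and perturbative methods [11,12]. Rigorous results include localisation near the bottom of the spectrum [13] and slow dissipative dynamics in the zero entropy phase [14].

Here we show that a transverse field produces the transition sought in [2]. For a uniform crystal field and no magnetic field we find exactly when it does so. The free energy is obtained by adapting the method of [9]. We then prove that its two branches have different real time dynamics, at every temperature off the coexistence line. This step is needed because the inverse transition takes place at positive entropy, outside the low energy regime of the localisation results in [13,14].

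Section II defines the model and Sec. III gives its free energy. Section IV treats the dynamics and Sec. V the phase diagram. A magnetic field is added in Sec. VI and a random crystal field in Sec. VII. We conclude in Sec. VIII.

## II. Model

For $s\in\{0,\pm1\}^N$ put $Q(s)=\sum_i s_i^2$. Let the $U(s)$ be independent centred Gaussians of variance $Q(s)/2$, and set

$$E(s)=U(s)+\sum_i(\Delta_i s_i^2-h_i s_i).$$

The pairs $(\Delta_i,h_i)$ are bounded, i.i.d. and independent of $U$. An overline denotes the average over one pair. Constant fields give the model of [2].

We regard functions of $s$ as diagonal operators on $(\mathbb C^3)^{\otimes N}$, so that $S_i^z=s_i$. The Hamiltonian is

$$H=E-\Gamma X,\qquad X=\sum_iS_i^x,\qquad \Gamma\ge0 .$$

The matrix $S^x$ has entries $1/\sqrt2$ between $0$ and $\pm1$, and no others. Thus $H-U=\sum_i k_i$, where $k_i=\Delta_i(S_i^z)^2-h_iS_i^z-\Gamma S_i^x$. We write $\beta=1/T$ and $Z=\mathrm{Tr}\,e^{-\beta H}$, and $\langle\cdot\rangle$ for the Gibbs average.

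With $O(t)=e^{itH}Oe^{-itH}$, define the autocorrelation and its time average by

$$C_N(t)=\frac1N\sum_i\langle S_i^z(t)S_i^z\rangle,\qquad A_N(t)=\frac1t\int_0^t\mathrm{Re}\,C_N(t')\,dt'.$$

The dynamical Edwards–Anderson parameter is $q_{EA}=\lim_{t\to\infty}\lim_{N\to\infty}A_N(t)$.

Limits in $N$ are taken in probability at fixed $0<\beta<\infty$, and "w.h.p." means with probability tending to one. We fix a sequence of fields whose empirical law converges to the law of $(\Delta,h)$, as it does almost surely. Then $\mathbb P$ and $\mathbb E$ refer to $U$ alone. For $x>0$,

$$\mathbb P(\pm U(s)>xN)\le e^{-x^2N}. \tag{1}$$

In particular $\max_s|U(s)|\le2N$ w.h.p.

## III. Free energy and the glass transition

### A. Without the transverse field

Let $Z_C(\beta)=\sum_se^{-\beta E(s)}$ and

$$w=2\cosh(\beta h)\,e^{-\beta\Delta+\beta^2/4},\qquad \phi(\beta)=\overline{\ln(1+w)},\qquad q(\beta)=\overline{w/(1+w)} .$$

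Then $\mathbb EZ_C=e^{N\phi+o(N)}$. The function $1+w$ is the Laplace transform of an atom and two Gaussians, so $\phi$ is strictly convex. Hence $\sigma=\phi-\beta\phi'$ decreases strictly, from $\ln3$ to $-\infty$. Call its zero $\beta_f$. We claim that

$$\frac1N\ln Z_C\to p_C(\beta)=\begin{cases}\phi(\beta),&\beta\le\beta_f,\\ \beta e_0,&\beta\ge\beta_f,\end{cases}\qquad e_0=\frac{\phi(\beta_f)}{\beta_f}=\min_{\beta>0}\frac{\phi(\beta)}\beta . \tag{2}$$

For constant fields this is the result of [2]. The Ising case with random fields is treated in [15]. The proof is the usual one for the REM.

The upper bound follows from Markov's inequality and $Z_C(\beta)\le Z_C(\gamma)^{\beta/\gamma}$, with $\gamma=\min(\beta,\beta_f)$.

For the lower bound, let $\mu_\gamma$ be the law of the pair $(s,U(s))$, with $s$ uniform, tilted by $e^{-\gamma E(s)}$. Under $\mu_\gamma$ the spins are independent. Given $s$, the variable $U(s)$ is Gaussian with mean $-\gamma Q/2$ and variance $Q/2$. Therefore, for any $\gamma>0$,

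$$Q/N\to q(\gamma),\qquad U/N\to-\gamma q(\gamma)/2,\qquad E/N\to-\phi'(\gamma), \tag{3}$$

and any fixed deviation has exponentially small $\mu_\gamma$-probability.

Undoing the tilt, the number of $s$ with $|E(s)/N+\phi'(\gamma)|\le\epsilon$ has mean at least $e^{N(\sigma(\gamma)-\gamma\epsilon)+o(N)}$. This diverges if $\gamma<\beta_f$ and $\epsilon$ is small. The number is a sum of independent indicators, so w.h.p. it exceeds half its mean. Hence $N^{-1}\ln Z_C\ge\sigma(\gamma)+\beta\phi'(\gamma)-o(1)$. Letting $\gamma\uparrow\min(\beta,\beta_f)$ proves (2).

The function $p_C$ is $C^1$ and is analytic except at $\beta_f$. Its entropy is $\sigma_C=\max(\sigma,0)$.

### B. With the transverse field

Let $Z_P=\prod_i\mathrm{tr}\,e^{-\beta k_i}$ and $p_P=\overline{\ln\mathrm{tr}\,e^{-\beta k}}$. The entropy $\sigma_P=p_P-\beta\partial_\beta p_P$ of these free spins is strictly positive. We shall use the Peierls–Bogoliubov inequality

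$$\beta\langle W\rangle\le\ln\mathrm{Tr}\,e^{-\beta(H-W)}-\ln \mathrm{Tr}\,e^{-\beta H}, \tag{4}$$

valid for any Hermitian $H$ and $W$.

Taking $E$ as the reference Hamiltonian gives $Z\ge Z_C$, because $X$ has zero diagonal. Taking $\sum_ik_i$ gives $Z\ge Z_Pe^{-\beta\langle U\rangle_P}$. The free spin average $\langle U\rangle_P$ is a centred Gaussian of variance at most $N/2$, so it is $o(N)$.

For an upper bound we separate the deep levels, as in [9]. Fix $\epsilon>0$, let $L=\{s:U(s)<-\epsilon N\}$, and let $\Pi_L$ project onto $L$. Each configuration has at most $2N$ neighbours under $X$. By (1), the probability that some configuration has $n_0$ or more neighbours in $L$ is at most $3^N(2N)^{n_0}e^{-n_0\epsilon^2N}$. This tends to zero for a fixed integer $n_0>\epsilon^{-2}\ln3$.

The Schur test then gives $\|X\Pi_L\|\le\sqrt{n_0N}$ w.h.p. So deleting all entries of $X$ that touch $L$ changes $H$ by $O(\sqrt N)$ in norm. The resulting operator is diagonal on $L$. On the complement of $L$ it is bounded below by the compression of $\sum_ik_i-\epsilon N$. By eigenvalue interlacing, w.h.p. every real diagonal $W$ satisfies

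$$\mathrm{Tr}\,e^{-\beta(H-W)}\le e^{O(\sqrt N)}\Big[Z_P\,e^{\beta\epsilon N+\beta\max_{s\notin L}W(s)}+\sum_se^{-\beta(E(s)-W(s))}\Big]. \tag{5}$$

Taking $W=0$ and $\epsilon\downarrow0$ matches the two lower bounds.

Finally, for $\beta\ge\beta_f$,

$$\partial_\beta\big[(p_C-p_P)/\beta\big]=\sigma_P/\beta^2>0. \tag{6}$$

So once the zero entropy branch dominates, it dominates at all lower temperatures. We have proved the following.

**Theorem 1.** *For any bounded i.i.d. fields, $N^{-1}\ln Z\to\max(p_C,p_P)$. If $\Gamma=0$, the limit is $p_C$ and the only transition is the glass transition at $\beta_f$. For every $\Gamma\ge0$, the temperatures at which the entropy vanishes form an interval starting at $T=0$, possibly empty.*

## IV. Dynamics in the two phases

From now on $\Gamma>0$.

**Theorem 2.** *Let the fields be bounded and i.i.d.*

*(a) Suppose $p_C>p_P$. There is a $c>0$ such that $\langle(O(t)-O)^2\rangle\to0$, uniformly over $|t|\le e^{cN}$ and over all real diagonal $O$ with $\|O\|\le1$. Uniformly over the same times, $C_N(t)\to q(\min(\beta,\beta_f))>0$, and this value is $q_{EA}$.*

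*(b) Suppose $p_P>p_C$. Then $C_N(t)$ converges, locally uniformly in $t$, to the field-averaged autocorrelation of a free spin with Hamiltonian $k$. If all $h_i=0$, then $q_{EA}=0$, and $A_N(t_N)\to0$ for every sequence $t_N\to\infty$.*

We call the region $p_C>p_P$ the *arrested phase* and the region $p_P>p_C$ the *quantum paramagnet*. An *inverse transition* is a temperature with the paramagnet immediately below it and the arrested phase immediately above it. By (6), it must have $\beta<\beta_f$.

### A. Proof for the arrested phase

We show that the Gibbs state lives on isolated deep levels, and that these are approximate eigenstates. The use of Hamming balls around deep levels follows the low energy analysis of [13].

Put $\gamma=\min(\beta,\beta_f)$ and $\kappa=\gamma q(\gamma)/4$. Let $M$ bound the change of $E-U$ when one spin is changed. Write $B_r(s)$ for the Hamming ball of radius $r$. Choose $\delta>0$ so small that, with $R=\lfloor\delta N\rfloor$ and $N$ large,

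$$M\delta\le\kappa/4,\qquad 8\Gamma\sqrt\delta\le\kappa,\qquad |B_{3R}|\le e^{\kappa^2N/32}.$$

Fix $\eta>0$. Call $s$ *good* if

1. $U(s)\le-\kappa N$ and $|Q(s)/N-q(\gamma)|\le\eta$, and
2. $|U(s')|\le\kappa N/4$ for every other $s'\in B_{3R}(s)$.

Distinct good configurations are more than $3R$ apart. Let $\Pi$ project onto the good configurations.

*Weight of the good configurations.* By (3), condition 1 fails with exponentially small $\mu_\gamma$-probability. Condition 2 is independent of $U(s)$, and by (1) it fails with probability at most $2e^{-\kappa^2N/32}$. Thus $\mathbb E\sum_{\rm bad}e^{-\gamma E(s)}\le e^{N(\phi(\gamma)-2c_1)}$ for some $c_1>0$. By Markov's inequality, w.h.p.

$$\sum_{\rm bad}e^{-\beta E(s)}\le\Big(\sum_{\rm bad}e^{-\gamma E(s)}\Big)^{\beta/\gamma}\le e^{N(p_C-c_1)} .$$

Take $W=\lambda N(1-\Pi)$ with $0<\beta\lambda<\min(c_1,p_C-p_P)$. For small $\epsilon$, the right side of (5) is at most $e^{Np_C+o(N)}$. Then (4) gives

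$$\langle1-\Pi\rangle\to0. \tag{7}$$

Since $\eta$ is arbitrary, $C_N(0)=\langle Q\rangle/N\to q(\gamma)$.

*Approximate eigenstates.* Let $s$ be good, and let $X_B$ be the compression of $X$ to $B=B_R(s)$. Let $\pi_i$ project onto the configurations that differ from $s$ at site $i$. Since $S_i^x=\pi_iS_i^x+(1-\pi_i)S_i^x\pi_i$, any unit vector $\psi$ supported in $B$ obeys

$$|(\psi,X\psi)|\le2\sum_i\|\pi_i\psi\|\le2\sqrt{NR}.$$

Hence $\Gamma\|X_B\|\le\kappa N/4$.

Let $\psi^s$ be the normalised ground state of the compression of $H$ to $B$, with $\psi^s(s)\ge0$. Its energy satisfies $D(s)\le E(s)$. For $s'\in B\setminus\{s\}$ we therefore have $E(s')-D(s)\ge\kappa N/2$. Write $\psi^s_{\ge r}$ for the part of $\psi^s$ at distance at least $r$ from $s$. For $r\ge1$ the eigenvalue equation gives

$$\frac{\kappa N}2\|\psi^s_{\ge r}\|\le\Gamma\|X_B\psi^s_{\ge r-1}\|\le\frac{\kappa N}4\|\psi^s_{\ge r-1}\| .$$

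So $\|\psi^s_{\ge r}\|\le2^{-r}$. Because $\|X|s\rangle\|\le\sqrt N$, the middle term for $r=1$ is also at most $\Gamma\sqrt N+\frac{\kappa N}4\|\psi^s_{\ge1}\|$. This gives $\|\psi^s_{\ge1}\|\le4\Gamma/(\kappa\sqrt N)$. Only $\psi^s_{\ge R}$ is coupled to the outside of $B$, so

$$\big\|\psi^s-|s\rangle\big\|\le\frac{8\Gamma}{\kappa\sqrt N},\qquad \|(H-D(s))\psi^s\|\le\Gamma N2^{-R}. \tag{8}$$

*Time evolution.* Define $J|s\rangle=\psi^s$ for good $s$. For bad $s$ put $J|s\rangle=0$ and $D(s)=0$. Both vectors in (8) are supported in $B_{R+1}(s)$, and these balls are disjoint for distinct good $s$. The bounds (8) therefore also hold for the operator norms of $J-\Pi$ and $HJ-JD$. Duhamel's formula gives

$$\|e^{-itH}\Pi-e^{-itD}\Pi\|\le\xi:=\frac{16\Gamma}{\kappa\sqrt N}+|t|\,\Gamma N2^{-R}.$$

A diagonal $O$ commutes with $D$ and $\Pi$, so $\|(O(t)-O)\Pi\|\le2\xi$. Consequently

$$\langle(O(t)-O)^2\rangle^{1/2}\le2\xi+2\langle1-\Pi\rangle^{1/2}.$$

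By (7), this tends to zero uniformly for $|t|\le e^{\delta N/2}$. Taking $O=S_i^z$ and using the Cauchy–Schwarz inequality gives $C_N(t)-C_N(0)\to0$. This proves (a).

### B. Proof for the quantum paramagnet

Take $W=\lambda N\Pi_L$ with $0<\beta\lambda<p_P-p_C$. Equations (4) and (5) give $\langle\Pi_L\rangle\le\epsilon/\lambda+o(1)$. Hence $-\langle U\rangle/N\le\epsilon+2\epsilon/\lambda+o(1)$. Since $\epsilon$ is arbitrary, $-\langle U\rangle\le o(N)$.

The entries of $X$ are nonnegative. The Dyson expansion of $Z$ in $\Gamma$ therefore defines a probability measure $\mathcal P$ on periodic paths $s(\tau)$, $0\le\tau\le\beta$. Let $\mathcal P_0$ be this measure for $U=0$, which is a product over sites. Then

$$\frac{d\mathcal P}{d\mathcal P_0}=\frac{Z_P}Z\exp\Big(-\int_0^\beta U(s(\tau))\,d\tau\Big).$$

The relative entropy of $\mathcal P$ with respect to $\mathcal P_0$ is thus $-\beta\langle U\rangle-\ln(Z/Z_P)\le o(N)$. Since $\mathcal P_0$ is a product, this bounds the sum of the relative entropies of the single site marginals. By Pinsker's inequality, the total variation distance between corresponding marginals, averaged over sites, tends to zero.

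Write $C_N(t)=\int e^{-i\omega t}\nu_N(d\omega)$, where the spectral measure $\nu_N$ is positive and has mass at most one. For $0\le\tau\le\beta$,

$$\int e^{-\omega\tau}\nu_N(d\omega)=\frac1N\sum_i\int s_i(\tau)s_i(0)\,d\mathcal P .$$

The right side converges, uniformly in $\tau$, to the same transform of the field-averaged free spin measure $\nu$. We may pass to subsequences on which this convergence is almost sure. The continuity theorem for moment generating functions, applied around $\tau=\beta/2$, gives $e^{-\beta\omega/2}\nu_N\to e^{-\beta\omega/2}\nu$ weakly. The masses of $\nu_N$ converge as well (take $\tau=0$). So $\nu_N\to\nu$ weakly, which proves the first claim of (b).

Now let $h=0$. The eigenvalues of $k$ are $-b<\Delta<a$, where

$$a,b>0,\qquad a-b=\Delta,\qquad ab=\Gamma^2 . \tag{9}$$

The middle eigenvector is odd under $s\to-s$ and the other two are even. As $S^z$ is odd, $\nu$ is carried by the frequencies $\pm a,\pm b$. The fields are bounded, so its support avoids some interval $[-\omega_0,\omega_0]$. Hence

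$$|A_N(t)|=\Big|\int\frac{\sin\omega t}{\omega t}\,\nu_N(d\omega)\Big|\le\nu_N([-\omega_0,\omega_0])+\frac1{\omega_0t}=o(1)+\frac1{\omega_0t}.$$

This completes the proof of Theorem 2. ∎

## V. The inverse transition

In this section $\Delta_i=\Delta$ and $h_i=0$. Put $z_0=1+2e^{-\beta\Delta}$, $z_P=e^{p_P}$ and $z_C=e^{\phi}$. From (9),

$$z_P-z_0=(e^{\beta b}-1)(1-e^{-\beta a}),\qquad z_C-z_0=2e^{-\beta\Delta}(e^{\beta^2/4}-1). \tag{10}$$

As $\Gamma$ grows, $z_P$ increases from $z_0$ to infinity with positive derivative. Also $p_C>\ln z_0$. This is clear for $\beta\le\beta_f$, and it persists beyond $\beta_f$ because $\beta^{-1}\ln z_0$ decreases. There is therefore a unique coexistence field $\Gamma_c(\beta)>0$, of class $C^1$. The system is arrested for $\Gamma<\Gamma_c$ and paramagnetic for $\Gamma>\Gamma_c$.

**Theorem 3.** *Let the crystal field be uniform and $h=0$. Then $\Gamma_c(0^+)=1/\sqrt2$, and the following hold.*

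*(a) If $\Delta\le0$, then $\Gamma_c'>0$ everywhere. There is no inverse transition for any $\Gamma$.*

*(b) If $\Delta>0$, there is a $\beta_*\in(0,\beta_f)$ with $\Gamma_c'<0$ on $(0,\beta_*)$ and $\Gamma_c'>0$ on $(\beta_*,\infty)$. Put $\Gamma_*=\Gamma_c(\beta_*)$. An inverse transition exists if and only if*

$$\Gamma_*<\Gamma<1/\sqrt2 .$$

*It is then unique and has positive latent heat, and the system is arrested at every higher temperature.*

*(c) Put $\Gamma_0=\Gamma_c(\infty)$. As $\Delta\to\infty$, both $\Gamma_*$ and $\Gamma_0$ equal $(1+o(1))e^{-\Delta^2/2}$.*

*Proof.* Differentiating $p_P=p_C$ along the coexistence line gives the Clausius–Clapeyron relation

$$\beta\,\Gamma_c'\,\partial_\Gamma p_P=\sigma_P-\sigma_C . \tag{11}$$

So $\Gamma_c'>0$ for $\beta\ge\beta_f$. For $\beta\le\beta_f$, the difference $\Gamma-\Gamma_c(\beta)$ has the sign of

$$G(\beta,\Gamma)=\ln\frac{z_P-z_0}{z_C-z_0}.$$

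With $\ell(x)=\ln(\sinh x/x)$, Eq. (10) gives

$$G=\ln(2\Gamma^2)+\frac{\beta\Delta}2+\ell\Big(\frac{\beta a}2\Big)+\ell\Big(\frac{\beta b}2\Big)-\frac{\beta^2}8-\ell\Big(\frac{\beta^2}8\Big). \tag{12}$$

Letting $\beta\to0$ shows that $\Gamma_c(0^+)=1/\sqrt2$.

(a) It suffices to show that $\partial_\beta G<0$ wherever $G=0$. Put $x=\beta a$, $y=\beta b$ and $v=\beta^2/4$. Then $y\ge x$, and

$$e^G=\frac{(e^x-1)(1-e^{-y})}{2(e^v-1)},\qquad \beta\,\partial_\beta G=f(x)+f(-y)-2f(v),$$

where $f(x)=x/(1-e^{-x})$ is increasing on the real line. If $G=0$, then $2(e^v-1)\ge(e^x-1)(1-e^{-x})$, that is, $v\ge\ln\cosh x$. Hence

$$\beta\,\partial_\beta G\le f(x)+f(-x)-2f(\ln\cosh x)=\frac{\cosh x}{\cosh x-1}\,(x\tanh x-2\ln\cosh x)<0 .$$

The last inequality holds because $\tanh$ is strictly concave on $[0,x]$.

(b) The function $\ell(x)=\sum_{j\ge1}\ln(1+x^2/\pi^2j^2)$ is concave in $x^2$. It is also convex in $x$, being the logarithmic moment generating function of a uniform variable. So for $\Delta>0$ every term of (12) is concave in $\beta^2$, and $G$ is strictly concave in $\beta^2$.

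Suppose $\Gamma_c'(\beta_1)=0$. Then $\beta_1<\beta_f$, and both $G$ and $\partial_\beta G$ vanish at $(\beta_1,\Gamma_c(\beta_1))$. Strict concavity gives $G(\beta,\Gamma_c(\beta_1))<0$ for all $\beta\ne\beta_1$. Thus $\beta_1$ is the strict global minimum of $\Gamma_c$ on $(0,\beta_f]$, and there is at most one such critical point.

One exists. Indeed $G(\beta,1/\sqrt2)=\beta\Delta/2+O(\beta^2)$, so $\Gamma_c(\beta)<\Gamma_c(0^+)$ for small $\beta$, while $\Gamma_c'(\beta_f)>0$. This gives the stated shape of $\Gamma_c$.

Inverse transitions are exactly the crossings of the decreasing branch. On that branch (11) gives $\sigma_C>\sigma_P$, so the latent heat $T(\sigma_C-\sigma_P)$ is positive.

(c) As $\beta\to\infty$ we have $p_P/\beta\to b$, so $\Gamma_0^2=e_0(e_0+\Delta)$. By (2), $e_0\le\phi(2\Delta)/(2\Delta)\le e^{-\Delta^2}/\Delta$. Hence

$$\Gamma_*^2<\Gamma_0^2\le(1+o(1))e^{-\Delta^2}.$$

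For the lower bound take $(\beta,\Gamma)=(\beta_*,\Gamma_*)$, where $b<e_0$. The inequality $\phi(\beta_f)\ge\beta_f^2/4-\beta_f\Delta$ gives $\beta<\beta_f\le4(\Delta+e_0)$. So $\beta b\to0$ and $e^{\beta b}-1=(1+o(1))\beta\Gamma_*^2/a$. Since $a>\Delta$, we also have $(1-e^{-\beta a})/a\le(1-e^{-\beta\Delta})/\Delta$. Equating the two expressions in (10) now gives

$$(1+o(1))\,\Gamma_*^2e^{\Delta^2}\ge\frac{2\Delta}\beta\,e^{(\beta/2-\Delta)^2}\,\frac{1-e^{-\beta^2/4}}{1-e^{-\beta\Delta}} .$$

If $\beta\le\Delta$, concavity shows that the last fraction is at least $\beta/(4\Delta)$. The right side is then at least $e^{\Delta^2/4}/2$.

If $\beta\ge\Delta$, the last fraction is at least $1-o(1)$. With $r=\beta/2-\Delta$, the other factors give

$$\frac{e^{r^2}}{1+r/\Delta}\ge e^{r^2-r/\Delta}\ge e^{-1/(4\Delta^2)}.$$

In both cases $\Gamma_*^2e^{\Delta^2}\ge1-o(1)$. ∎

By (c), every $\Gamma\in(0,1/\sqrt2)$, however small, produces an inverse transition at all sufficiently large $\Delta$. If $\Delta>0$ and $\Gamma_*<\Gamma<\min(\Gamma_0,1/\sqrt2)$, the arrested phase is re-entrant. It melts on heating and returns at a higher temperature.

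As an illustration take $\Delta=2$ and $\Gamma=1/2$. Solving $G=0$ numerically places the inverse transition at $T\approx1.50$, where $q_{EA}$ jumps from $0$ to about $0.37$.

## VI. In the presence of the magnetic field

The crossover of [2] is a smooth rise of the magnetisation $m=\lim N^{-1}\sum_i\langle S_i^z\rangle$ on heating. At an inverse transition the magnetisation rises by a jump.

**Theorem 4.** *Let $\Delta>0$ and $h>0$ be uniform. An inverse transition exists for all $\Gamma<1/\sqrt2$ sufficiently close to $1/\sqrt2$. At any inverse transition, both $m$ and the density of nonzero spins jump upward on heating.*

*Proof.* Again write $z_P=e^{p_P}$ and $z_C=e^\phi$. Expanding the one spin trace to third order gives

$$z_P-z_C=\Big(\Gamma^2-\frac12\Big)\beta^2+\frac\Delta2(1-\Gamma^2)\beta^3+O(\beta^4).$$

For $\Gamma=1/\sqrt2$ this is positive at some $\beta_1<\beta_f$. For slightly smaller $\Gamma$ it is still positive at $\beta_1$, but negative near $\beta=0$. It is analytic in $\beta$, so it changes sign from negative to positive at an isolated zero. That zero is an inverse transition.

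At any inverse transition $\beta<\beta_f$ and $z_P=z_C=:z$. By convexity in $h$ and $\Delta$, the magnetisation and density on each side are obtained by differentiating the corresponding branch of the free energy. On the arrested side,

$$q_C=1-1/z,\qquad m_C=q_C\tanh\beta h .$$

On the paramagnetic side we use the one spin path measure of Sec. IV B. The identically zero path has weight one, and so has probability $1/z$. The other paths have total probability $q_C$, and those that jump spend some time at zero. Hence $q_P<q_C$.

Let $\bar s\in[-1,1]$ be the time average of a path. Pairing each path with its negative shows that $m_P$ is the expectation of $\bar s\tanh(\beta h\bar s)$. This quantity vanishes on the zero path and never exceeds $\tanh\beta h$. It is strictly smaller than $\tanh\beta h$ on paths that jump. Hence $m_P<m_C$. ∎

## VII. In the presence of a random crystal field

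Without a transverse field, a bounded random crystal field leaves a single transition (Theorem 1). With a transverse field, the number of transitions cannot be bounded.

**Theorem 5.** *Fix $0<\Gamma<1/\sqrt2$ and $n\ge1$, and let $h_i=0$. Let $\Delta_i$ take the value $\Lambda^{2j}$ with probability proportional to $\Lambda^j$, for $j=1,\dots,n$. If $\Lambda$ is large enough, there are at least $n$ inverse transitions. At each of them $q_{EA}$ jumps from zero to a positive value on heating.*

*Proof.* For $\beta\le1$ and $\Delta\ge1$, the one spin contribution to $\sigma$ is

$$\ln(1+w)+\frac w{1+w}\,\beta\Big(\Delta-\frac\beta2\Big)>0 .$$

So $\beta_f>1$. For $\beta\le1$ we then have $p_P-p_C=\beta^2\,\overline{d(\beta,\Delta)}$, where $d=\beta^{-2}\ln(z_P/z_C)$ with $z_P,z_C$ given by (10).

Both $z_P$ and $z_C$ exceed one, and $b\le\Gamma<1/\sqrt2$. Using $e^x-1\le2x$ on $[0,1]$, each expression in (10) lies between $0$ and $\beta^2\min(1,1/(\beta\Delta))$. Hence

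$$|d(\beta,\Delta)|\le\min\Big(1,\frac1{\beta\Delta}\Big). \tag{13}$$

Equation (10) also gives, for fixed $u>0$,

$$\lim_{\Delta\to\infty}d(u/\Delta,\Delta)=g(u):=\frac{\Gamma^2(e^u-1)/u-1/2}{e^u+2}.$$

Since $0<\Gamma^2<1/2$, we can choose $0<u_-<u_+$ with $g(u_-)<0<g(u_+)$.

At $\beta=u\Lambda^{-2j}$, the difference $p_P-p_C$ is a positive multiple of

$$\sum_{j'=1}^n\Lambda^{j'-j}\,d(\beta,\Lambda^{2j'}).$$

By (13), each term with $j'<j$ is at most $1/\Lambda$ in absolute value, and each term with $j'>j$ is at most $1/(u\Lambda)$. The sum therefore tends to $g(u)$ as $\Lambda\to\infty$.

For large $\Lambda$, the $n$ intervals $[u_-\Lambda^{-2j},u_+\Lambda^{-2j}]$ are disjoint and lie in $(0,1)$. On each of them the analytic function $p_P-p_C$ passes from negative to positive as $\beta$ increases. So each contains an inverse transition. The statement about $q_{EA}$ follows from Theorem 2. ∎

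## VIII. Discussion

For a uniform crystal field and $h=0$, some transverse field produces an inverse transition exactly when $\Delta>0$. This is also the condition under which [2] finds a non-monotonic density of nonzero spins.

The mechanism can be read from Eq. (10). Only nonzero spins feel the disorder, so the free energy gained from it carries the activation factor $e^{-\beta\Delta}$. The gain from the transverse field comes from virtual excitations and has no such factor. Heating populates the $\pm1$ states, the landscape becomes rougher, and the system is trapped in isolated levels.

At an inverse transition these traps are exponentially numerous. The order that appears is dynamical Edwards–Anderson order, and Theorem 1 shows that within this family of models heating cannot produce a zero entropy glass instead. We have proved arrest for times up to $e^{cN}$ and make no claim about localisation of exact eigenstates. The optimal value of $c$ remains open, as does the largest number of inverse transitions that $n$ crystal field values can produce.

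## References

1. B. Derrida, Phys. Rev. Lett. **45**, 79 (1980); Phys. Rev. B **24**, 2613 (1981).
2. Sumedha and M. Marsili, *Three state random energy model*, arXiv:2410.13444.
3. N. Schupper and N. M. Shnerb, Phys. Rev. Lett. **93**, 037202 (2004).
4. A. Crisanti and L. Leuzzi, *Stable solution of the simplest spin model for inverse freezing*, arXiv:cond-mat/0504677.
5. M. Sellitto, *Inverse freezing in mean-field models of fragile glasses*, arXiv:cond-mat/0603381.
6. T. Iadecola and M. Schecter, *Quantum inverse freezing and mirror-glass order*, arXiv:1805.05360.
7. S. Rahmanian Koshkaki and M. H. Kolodrubetz, *Inverted many-body mobility edge in a central qudit problem*, arXiv:2008.12796.
8. Y. Y. Goldschmidt, Phys. Rev. B **41**, 4858 (1990).
9. C. Manai and S. Warzel, *Phase diagram of the quantum random energy model*, arXiv:1909.07180.
10. C. Manai and S. Warzel, *The de Almeida–Thouless line in hierarchical quantum spin glasses*, arXiv:2106.01180.
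11. C. L. Baldwin, C. R. Laumann, A. Pal and A. Scardicchio, Phys. Rev. B **93**, 024202 (2016).
12. L. Faoro, M. Feigel'man and L. Ioffe, Ann. Phys. **409**, 167916 (2019).
13. C. Manai and S. Warzel, *Spectral analysis of the quantum random energy model*, Commun. Math. Phys. **402**, 1259 (2023).
14. G. De Palma and E. Mingione, *Exponential mixing time for the Davies dynamics of the quantum random energy model*, arXiv:2611.08064.
15. L.-P. Arguin and N. Kistler, *Microcanonical analysis of the random energy model in a random magnetic field*, J. Stat. Phys. **157**, 1 (2014).
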